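# Exact tests and sharp detection thresholds for pairwise dependency between non-stationary point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An excess of coincident events between two point processes may come from shared events, or merely from rates that rise and fall together. Standard corrections require repeated trials, slowly varying rates or a model of those rates. We show that none of these is needed, and determine the cost of doing without them. We prove that the product of $1-K$ over all pairs of events has mean at most one under every Poisson intensity if and only if the kernel $K$ is copositive. This yields bin-free tests that are valid for one recording of any length, whatever the rates. We then find the minimal recording length, among all tests valid in this sense, for detecting weak delayed common shocks. At level $\alpha$, with an unknown lag of size at most $D$, it is asymptotic to
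$$I^{-1}\big(\log(1/\alpha)+\max\{\log(1/\alpha),\log(1+D)\}\big),$$
where $I$ is an explicit information rate. To first order, arbitrary non-stationarity therefore doubles the required length when the lag is known, and costs nothing when $D\ge 1/\alpha$. For rare and precisely timed shocks, the threshold is $\log_2(1/\alpha)$ shared events.

## 1 Introduction

Functional networks are often inferred from event times by testing one pair of nodes at a time. Messager, Georgiou and Berthouze [16] proposed to count the pairs of events that fall within a given delay of each other. They proved a central limit theorem for this count under independent stationary Bernoulli sequences, and illustrated the resulting Z-score on the delayed common shock model of Cox and Lewis [8]. Their aim was a method that needs no bins, covers all lags and applies to short or sparse recordings. They identified two remaining obstacles: the calibration assumes stationarity, and it does not apply to the largest score over a range of lags. The first is serious, since two independent processes that are both busier by day than by night produce an excess of coincidences proportional to the recording length. Co-varying rates can also produce correlogram peaks that resemble synchrony [6].

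The usual remedies replace stationarity by another assumption. Permutation tests use independent, identically distributed trials [1]. Jitter methods treat the rates as constant within short windows [4]. Recent corrections of the cross-correlogram use a specified or estimated smooth intensity [19]. Rates that fluctuate in an unknown way on the time scale of the interaction are outside their scope.

A different approach starts from the observation that rate fluctuations cannot create cross-correlation without creating auto-correlation, whereas shared events can. This is the Cauchy–Schwarz criterion of photon counting [7], and the corresponding statistic has the form of a kernel two-sample statistic [10], read in its lower tail. The difficulty is to calibrate it when the intensity is arbitrary. Amarasingham et al. [2] gave an exact test for counts with arbitrary Poisson means. The closest work is that of Petrillo [18], who tests the full Cox hypothesis from one recording, with finite-sample validity, by multiplying scores of binned counts over disjoint blocks. One of his scores uses the windows that contain exactly two events. He proves consistency against fixed alternatives, a guarantee that does not determine the recording length needed.

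This paper settles both the calibration and the recording length. In Section 2.2 we characterise the products over pairs of events that have mean at most one under every intensity. All pairs may contribute, however much they overlap. In Section 3.2 we find the sharp threshold for weak common shocks with unknown lag, together with the threshold for a statistician who knows that the rates are constant. In Section 3.3 we find the sharp threshold for rare, precisely timed shocks. The lower bounds apply to all tests, and are attained by tests built from products over pairs.

## 2 Methods

### 2.1 Construction of the null model

Let $S=[0,T]\times\{X,Y\}$. A recording is a finite collection of events $z_1,\dots,z_N\in S$, counted with multiplicity. For a finite measure $\Lambda=(\Lambda_X,\Lambda_Y)$ on $S$, let $\mathbb P_\Lambda$ be the law of two independent Poisson processes with these intensity measures.

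A test is a measurable function $\varphi$ of the recording with values in $[0,1]$. It has *robust level* $\alpha$ if
$$\mathbb E_\Lambda\varphi\le\alpha\quad\text{for every finite measure }\Lambda .$$
By conditioning, the same bound holds when $\Lambda$ is random, that is, for every Cox process. The two rates may thus be unbounded, irregular at every scale and arbitrarily dependent.

A *kernel* is a bounded, symmetric, measurable function $H$ on $S^2$. We write $H\Lambda(z)=\int H(z,z')\Lambda(dz')$ and $H(\Lambda,\Lambda)=\int H\Lambda\,d\Lambda$. Powers of kernels are pointwise. For $H\ge-1$, define
$$\Pi(H)=\prod_{i<j}\big(1+H(z_i,z_j)\big).$$
A kernel $K$ is *copositive* if $K(\pi,\pi)\ge0$ for every finitely supported non-negative measure $\pi$. Positive semidefinite kernels are copositive. Unless stated otherwise, norms and inner products are those of $L^2$ with Lebesgue measure.

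### 2.2 Expected value of a product over pairs of events

**Theorem 2.1.** *Let $K\le1$ be a kernel. Then $\mathbb E_\Lambda\Pi(-K)\le1$ for every finite measure $\Lambda$ if and only if $K$ is copositive. In that case the bound also holds conditionally on $N$, and rejecting when $\Pi(-K)\ge1/\alpha$ has robust level $\alpha$.*

The proof maximises over vertex weights, in the manner of Motzkin and Straus [17]. The derivative identity (2.1) is also used by Lee, Oh and Seo [14], whose theorem on Lorentzian polynomials gives another route when $K$ is positive semidefinite.

*Proof.* Suppose that $K$ is copositive. Put $W=1-K\ge0$ and
$$p_n(\pi)=\int\prod_{i<j\le n}W(z_i,z_j)\,\pi(dz_1)\cdots\pi(dz_n).$$
Given $N=n$, the events are i.i.d. with law $\Lambda/\Lambda(S)$. It therefore suffices to show that $p_n(\pi)\le1$ for every probability measure $\pi$.

First consider measures on a fixed finite set, and use induction on $n$. The cases $n\le1$ are trivial. The function $p_n$ is a homogeneous polynomial of degree $n$ in the weights, and
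$$\frac{\partial p_n}{\partial\pi(z)}(\pi)=n\,p_{n-1}\big(W(z,\cdot)\,\pi\big).\tag{2.1}$$
Let $\pi$ maximise $p_n$ over probability measures on this set. The partial derivatives at the points of its support are all equal. By Euler's identity, their common value is $np_n(\pi)$. Since
$$\int W\pi\,d\pi=1-K(\pi,\pi)\le1,$$
some $z$ in the support has $W\pi(z)\le1$. The measure $W(z,\cdot)\pi$ has total mass $W\pi(z)$. Hence, by induction and homogeneity,
$$p_n(\pi)=p_{n-1}\big(W(z,\cdot)\pi\big)\le\big(W\pi(z)\big)^{n-1}\le1 .$$

For general $\pi$, let $\hat\pi$ be the empirical measure of $q$ independent draws from $\pi$. Keeping only the terms that use $n$ different draws gives
$$1\ge\mathbb E\,p_n(\hat\pi)\ge\frac{q(q-1)\cdots(q-n+1)}{q^n}\,p_n(\pi).$$
Now let $q\to\infty$. The statement about the level is Markov's inequality.

Conversely, take $\Lambda=t\pi$ with $\pi$ a probability measure. The terms with $N\le2$ in $\mathbb E_\Lambda\Pi(-K)\le1$ give $1+t+\frac{t^2}{2}(1-K(\pi,\pi))\le e^t$. Letting $t\downarrow0$ shows that $K(\pi,\pi)\ge0$. ∎

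The basic example is as follows. Fix a lag $d$ and a real, continuous, positive definite function $k$ with $k(0)=1$. Write $x,x'$ for times of $X$-events and $y,y'$ for times of $Y$-events, and set
$$K_0(x,x')=k(x-x'),\qquad K_0(y,y')=k(y-y'),\qquad K_0(x,y)=-k(y-d-x).\tag{2.2}$$
This kernel is positive semidefinite and $|K_0|\le1$. Put
$$U=\sum_{x,y}k(y-d-x)-\sum_{\{x,x'\}}k(x-x')-\sum_{\{y,y'\}}k(y-y'),\qquad V=\sum_{i<j}K_0(z_i,z_j)^2 .$$
For $k(u)=(1-|u|/w)_+$ and $d=0$, the first sum is the coincidence count of [16], averaged over maximal delays in $[0,w]$. Subtracting the two auto-coincidence counts gives a replacement for the Z-score with a universal tail bound.

**Corollary 2.2.** *For every Cox process and all $v,t>0$,*
$$\mathbb P\big(U\ge\sqrt{2vt}+t,\ V\le v\big)\le e^{-t}.$$

*Proof.* For $|u|\le1$ and $0<\theta<1$, the power series of the logarithm gives $\log(1+\theta u)\ge\theta u-\theta^2u^2/(2(1-\theta))$. Thus
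$$\log\Pi(-\theta K_0)\ge\theta U-\frac{\theta^2V}{2(1-\theta)}.$$
With $\theta/(1-\theta)=\sqrt{2t/v}$, the right side is at least $t$ on the stated event. Apply Theorem 2.1. ∎

### 2.3 Gaussian bound for weak kernels as $T\to\infty$

The search over lags will require an estimate for kernels that need not be copositive. Divide each of the two time axes into *cells* of length one, the last possibly shorter. Two cells $\mathsf c,\mathsf c'$ *interact* under $H$ if $H$ is not identically zero on $\mathsf c\times\mathsf c'$. Put $b=\lceil\log^2T\rceil$, and let $\mathcal B$ be the event that no cell contains more than $b$ events.

We use the following bound [9, Chapter 9]. If $q$ random variables are bounded in absolute value by $a$ and have a dependency graph of maximal degree $\Delta$, then the cumulants of their sum satisfy
$$|\kappa_n|\le2^{n-1}n^{n-2}\,q\,(\Delta+1)^{n-1}a^n.\tag{2.3}$$

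**Lemma 2.3.** *Fix $\beta>0$. Suppose that $\Lambda$ gives each cell mass at most $2b$, that $|H|\le\beta\sqrt{\log T/T}$, and that each cell interacts with at most $\beta$ cells. Then, uniformly in $\Lambda$ and $H$ as $T\to\infty$,*
$$\log\mathbb E_\Lambda\big[\Pi(H)\mathbf 1_{\mathcal B}\big]\le\tfrac12H(\Lambda,\Lambda)+\tfrac12\int(H\Lambda)^2d\Lambda+o(1).$$

*Proof.* Put $\varepsilon=\sqrt{\log T/T}$, $h=\log(1+H)$ and $Z=\log\Pi(H)$. The moment formulas for a Poisson process give
$$\mathbb EZ=\tfrac12h(\Lambda,\Lambda),\qquad\operatorname{Var}Z=\tfrac12h^2(\Lambda,\Lambda)+\int(h\Lambda)^2d\Lambda .$$
Let $Z'$ be the same statistic after emptying every cell that contains more than $10b$ events. Then $Z'=Z$ on $\mathcal B$, and $\mathbb P(Z'\ne Z)=O(Te^{-b})$. For large $T$ both variables are bounded in absolute value by $N^2$, whose moments grow polynomially in $T$. Their means and variances therefore differ by $o(1)$.

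The variable $Z'$ is a sum of $O(T)$ terms indexed by interacting pairs of cells, each of size $O(\varepsilon b^2)$. Joining the terms that share a cell gives a dependency graph of bounded degree. By (2.3), $|\kappa_n|/n!\le\beta'T(\beta'\varepsilon b^2)^n$ for a constant $\beta'$. The cumulant series thus has radius of convergence greater than one, and its terms of order at least three sum to $O(T\varepsilon^3b^6)=o(1)$. Hence
$$\log\mathbb E\big[e^Z\mathbf 1_{\mathcal B}\big]\le\log\mathbb Ee^{Z'}=\mathbb EZ+\tfrac12\operatorname{Var}Z+o(1).$$
Finally, $h+h^2/2=H+O(|H|^3)$ and $h=H+O(H^2)$. These substitutions cost $O(T\varepsilon^3b^3)=o(1)$. ∎

## 3 Results

### 3.1 Description of the delayed common shock model

Shocks occur on the real line as a Poisson process of rate $c$. A shock at time $t$ produces an $X$-event at $t$ and a $Y$-event at $t+d+\xi$. Here $d$ is the lag, and the jitters $\xi$ are i.i.d. with a bounded density $f$. Independent Poisson background events bring the total rates to $\mu_X(t)$ and $\mu_Y(t)$. We observe the events in $[0,T]$. Each stream, taken alone, is a Poisson process. The model simulated in [16] has constant rates and Gaussian $f$.

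Given $\lambda_X,\lambda_Y>0$, let $P_d$ be the law with shock rate $c$, lag $d$ and constant total rates $\lambda_X,\lambda_Y$. Let $\mathbb P_\lambda$ be the law of two independent Poisson processes with these rates. We write $P(\varphi)$ for the expectation of $\varphi$ under $P$.

The alternatives may themselves be non-stationary. Let $\mathcal A$ consist of all the models above with shock rate at least $c$, lag $|d|\le D$, and rates $\mu_X\le\lambda_X$, $\mu_Y\le\lambda_Y$ of total variation at most $B$ on $[0,T]$.

### 3.2 Minimal recording length for weak coupling

Fix $f,\lambda_X,\lambda_Y$, and put
$$\rho=\frac{c}{\sqrt{\lambda_X\lambda_Y}},\qquad I=\tfrac12\rho^2\|f\|^2,\qquad\ell=\log\frac1\alpha,\qquad m=\log(1+D),$$
$$T^*=\frac{\ell+\max(\ell,m)}{I},\qquad T^\circ=\frac{\ell+m}{I}.$$

**Theorem 3.1.** *Consider a sequence of problems with $c\to0$, $\alpha\to0$, $\ell=O(\log T)$, $D=o(T)$ and $B=o(cT)$. Suppose that $T/T^*\to\tau\in(0,\infty)$.*

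*(a) If $\tau>1$, there are tests that eventually have robust level $\alpha$ and satisfy $\inf_{P\in\mathcal A}P(\varphi)\to1$.*

*(b) If $\tau<1$, all tests of robust level $\alpha$ satisfy $\inf_{|d|\le D}P_d(\varphi)\to0$.*

*(c) If the level is required only under the single law $\mathbb P_\lambda$, the same statements hold with $T^\circ$ in place of $T^*$.*

The cost of arbitrary non-stationarity is thus the ratio
$$\frac{T^*}{T^\circ}=\max\Big\{1,\frac{2\ell}{\ell+m}\Big\}.$$
Throughout the proof we write $s=2IT=\rho^2T\|f\|^2$. The hypotheses give $s\to\infty$, $s=O(\log T)$ and $\rho=O(\sqrt{\log T/T})$.

#### 3.2.1 Construction of the test

Let $\tau>1$, and fix $\eta>0$ with $1/(4\tau)<1/4-6\eta$. We choose real, smooth, compactly supported functions $\phi_X,\phi_Y$ of integral zero, and put
$$k_{XY}(u)=\int\phi_X(v)\phi_Y(v-u)\,dv,$$
with $k_{XX}$ and $k_{YY}$ defined likewise. They can be chosen, along with $\delta>0$, so that
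$$\|k_{XX}\|^2,\ \|k_{XY}\|^2,\ \|k_{YY}\|^2\le(1+\eta)\|f\|^2,\qquad\langle k_{XY}(\cdot+u),f\rangle\ge(1-\eta)\|f\|^2\quad(|u|\le\delta).\tag{3.1}$$
Indeed, by Plancherel's theorem and Hölder's inequality, it suffices that $\hat\phi_X$ and $\hat\phi_Y$ be close in $L^4$ to $\hat f/|\hat f|^{1/2}$ and $|\hat f|^{1/2}$. Approximate these by smooth Hermitian functions with compact support away from zero. The inverse transforms are derivatives of real Schwartz functions. Smoothly truncating those Schwartz functions and differentiating gives $\phi_X$ and $\phi_Y$.

Define an auto-correlation kernel $A$ and a cross-correlation kernel $C_d$ by
$$A(x,x')=\frac{k_{XX}(x'-x)}{\lambda_X},\qquad A(y,y')=\frac{k_{YY}(y'-y)}{\lambda_Y},\qquad C_d(x,y)=\frac{k_{XY}(y-x-d)}{\sqrt{\lambda_X\lambda_Y}},$$
with value zero on the other types of pairs. For a finite measure $\Lambda$, put
$$a_X=\lambda_X^{-1/2}\phi_X*\Lambda_X,\qquad a_Y=\lambda_Y^{-1/2}\phi_Y*\Lambda_Y,\qquad a_Y^d=a_Y(\cdot+d).$$
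Then
$$\mathcal E:=A(\Lambda,\Lambda)=\|a_X\|^2+\|a_Y\|^2,\qquad C_d(\Lambda,\Lambda)=2\langle a_X,a_Y^d\rangle .$$
In particular $(A-C_d)(\Lambda,\Lambda)=\|a_X-a_Y^d\|^2$, so $A-C_d$ is copositive. For small $\rho$, set
$$E_d=\Pi\big(\tfrac\rho2(C_d-A)\big),\qquad F_d=\Pi(\rho C_d),\qquad G=\Pi(-\rho A).$$
Theorem 2.1 gives $\mathbb E_\Lambda E_d\le1$ for every $\Lambda$.

Let $\mathcal G=\delta\mathbb Z\cap[-D,D]$ and $M=|\mathcal G|$. Since $\log M\le m+O(1)$, eventually
$$\ell\le(\tfrac14-6\eta)s,\qquad\ell+\log M\le(\tfrac12-6\eta)s.\tag{3.2}$$

A union bound for $E_d$ over $\mathcal G$ would lose the sharp constant. We avoid it by showing that rates which raise the cross-correlation at many lags leave a detectable trace in $Y$ alone.

Fix an integer $r>81$ with $r\eta^2/8\ge r^{3/4}+1$, and let $k_{YY}$ be supported in $[-w,w]$. Call a tuple $(d_i)$ *separated* if the numbers $0$ and $d_i-d_j$, for $i\ne j$, are pairwise more than $2w$ apart. A separated tuple remains separated when we append any $d$ such that
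$$|d-d_i-d_j+d_l|>2w\quad\text{and}\quad|2d-d_i-d_j|>2w\qquad\text{for all }i,j,l.$$
For tuples of length less than $r$, this excludes at most $n_0=2r^3(4w/\delta+1)$ grid points. Therefore every set of more than $n_0$ grid points contains a separated $r$-tuple.

For a separated $\mathbf d\in\mathcal G^r$, define a kernel supported on pairs of $Y$-events by
$$R_{\mathbf d}(y,y')=\frac1{r\lambda_Y}\sum_{i,j}k_{YY}(y'-y+d_i-d_j),\qquad\text{so that}\qquad R_{\mathbf d}(\Lambda,\Lambda)=\frac1r\Big\|\sum_ia_Y^{d_i}\Big\|^2 .$$

The test rejects when all four of the following hold:

1. the event $\mathcal B$ occurs;
2. $\log G\ge-s$;
3. $\log\Pi(-\rho R_{\mathbf d})\ge-r^{3/4}s$ for every separated $\mathbf d\in\mathcal G^r$;
4. for some $d\in\mathcal G$, both $\log E_d\ge(\frac14-3\eta)s$ and $\log F_d\ge(\frac12-3\eta)s$.

We need one consequence of Lemma 2.3. Let $H$ be $\rho C_d$, $-\rho A$ or $-\rho R_{\mathbf d}$, and let $\Lambda$ have cell masses at most $2b$. Then $H\Lambda(z)/\rho$ is a bounded linear combination of inner products of $a_X$ or $a_Y$ with translates of $\phi_X$ or $\phi_Y$. Applying Cauchy–Schwarz on the support of each translate and integrating over $z$ gives
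$$\int(H\Lambda)^2d\Lambda=O(b\rho^2\mathcal E).\tag{3.3}$$
As $b\rho\to0$, Lemma 2.3 yields
$$\log\mathbb E_\Lambda\big[\Pi(H)\mathbf 1_{\mathcal B}\big]\le\tfrac12H(\Lambda,\Lambda)+o(1+\rho\mathcal E),\tag{3.4}$$
uniformly in $\Lambda$ and in the lags.

#### 3.2.2 Level of the test

Fix any finite $\Lambda$. There are four cases, and in each we assume that the earlier ones do not apply. All bounds hold eventually, uniformly in $\Lambda$.

*Some cell has mass greater than $2b$.* Then $\mathbb P_\Lambda(\mathcal B)\le e^{-b/4}\le\alpha$, because $\ell=O(\log T)$.

*We have $\rho\mathcal E>4s$.* By (3.4) and Markov's inequality, conditions 1 and 2 hold together with probability at most
$$\exp\big(s-(\tfrac12-o(1))\rho\mathcal E\big)\le e^{-s/2}\le\alpha .$$

For the remaining cases, call $d\in\mathcal G$ *elevated* if $\rho\langle a_X,a_Y^d\rangle>\eta s$.

*More than $n_0$ lags are elevated.* Choose a separated $r$-tuple $\mathbf d$ of elevated lags. Since $\rho\|a_X\|^2\le4s$, Cauchy–Schwarz gives
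$$(r\eta s)^2\le\rho^2\Big\langle a_X,\sum_ia_Y^{d_i}\Big\rangle^2\le4s\cdot r\rho R_{\mathbf d}(\Lambda,\Lambda).$$
By (3.4), conditions 1 and 3 hold together with probability at most
$$\exp\big((r^{3/4}-r\eta^2/8+o(1))s\big)\le\alpha .$$

*At most $n_0$ lags are elevated.* At elevated lags use $\mathbb E_\Lambda E_d\le1$. At the others, (3.4) gives $\mathbb E_\Lambda[F_d\mathbf 1_{\mathcal B}]\le e^{(\eta+o(1))s}$. Conditions 1 and 4 therefore hold together with probability at most
$$n_0e^{-(1/4-3\eta)s}+Me^{-(1/2-4\eta-o(1))s},$$
which is at most $\alpha$ by (3.2).

#### 3.2.3 Power of the test

Fix $P\in\mathcal A$, with lag $d_0$ and shock rate $c'\ge c$. Let $\Lambda=(\mu_X\,dt,\mu_Y\,dt)$ be its mean measure, and choose $d\in\mathcal G$ with $|d-d_0|\le\delta$. All estimates below are uniform over $\mathcal A$.

The functions $a_X,a_Y$ are bounded. Since $\phi_X,\phi_Y$ have compactly supported primitives, integration by parts bounds the $L^1$ norms of $a_X,a_Y$ by $O(1+B)$. Hence
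$$\rho\mathcal E=O(\rho(1+B))=o(s).\tag{3.5}$$

Condition 1 holds with probability tending to one, because each cell count is Poisson with bounded mean.

For conditions 2 and 4, let $H=\rho(uC_d-vA)$ with $u,v\in[0,1]$, and put $h=\log(1+H)$. Separating the pairs produced by a single shock gives
$$P\big(\log\Pi(H)\big)=\tfrac12h(\Lambda,\Lambda)+c'\iint_{[0,T]^2}h(x,y)f(y-x-d_0)\,dx\,dy .$$
By (3.1) and (3.5), the first term equals
$$\tfrac12H(\Lambda,\Lambda)-\tfrac14H^2(\Lambda,\Lambda)+O(T\rho^3)\ \ge\ -\tfrac12(u^2+v^2)(1+\eta)s-o(s).$$
By (3.1) and $D=o(T)$, the second term is at least $u(1-\eta-o(1))s$.

To bound the variance, view the recording as a function of a Poisson process of clusters. A cluster is a background event or the observed part of a shock, and the total intensity of clusters is $O(T)$. The Poincaré inequality [13, Chapter 18] bounds the variance of a Poisson functional by the integral, against the intensity, of the mean squared change caused by adding one point. Adding a cluster changes $\log\Pi(H)$ by at most $O(\rho)(1+n)$, where $n$ counts the events in a bounded number of cells. The variance is therefore $O(\rho^2T)=O(s)$. By Chebyshev's inequality, with probability tending to one,
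$$\log\Pi(H)\ge\big(u-\tfrac12(u^2+v^2)-3\eta\big)s.\tag{3.6}$$
The choices $(u,v)=(0,1)$, $(\frac12,\frac12)$ and $(1,0)$ give conditions 2 and 4.

Condition 3 involves only $Y$, which is Poisson. Apply Lemma 2.3 with $\Lambda'=(0,\mu_Y\,dt)$ and
$$H=(1-\rho R_{\mathbf d})^{-\sqrt r}-1=\sqrt r\,\rho R_{\mathbf d}+\tfrac12(r+\sqrt r)\rho^2R_{\mathbf d}^2+O(\rho^3|R_{\mathbf d}|^3).$$
By separation, the distinct translates of $k_{YY}$ in $R_{\mathbf d}$ have disjoint supports, so
$$R_{\mathbf d}^2(\Lambda',\Lambda')\le T\,\frac{r^2+r(r-1)}{r^2}\,\|k_{YY}\|^2\le2T\|k_{YY}\|^2 .$$
Together with (3.5), this gives $\frac12H(\Lambda',\Lambda')\le r(1+\eta)s+o(s)$. By (3.3), $\int(H\Lambda')^2d\Lambda'=O(b\rho^2\mathcal E+T\rho^4)=o(s)$. Consequently
$$P\big(\Pi(-\rho R_{\mathbf d})^{-\sqrt r}\,\mathbf 1_{\mathcal B}\big)\le e^{2rs}.$$
Since $M\le e^s$, the probability that $\mathcal B$ occurs and condition 3 fails is at most
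$$M^re^{(2r-r^{5/4})s}\le e^{(3r-r^{5/4})s}\to0 .$$
This proves (a).

For the positive half of (c), choose $\eta$ so that the second inequality of (3.2) holds. Reject when $\mathcal B$ occurs and $\max_{d\in\mathcal G}\log F_d\ge(\frac12-3\eta)s$. The power follows from (3.6). Under $\mathbb P_\lambda$ we have $\mathcal E=O(1)$, so (3.4) bounds the level by $Me^{o(1)-(1/2-3\eta)s}\le\alpha$.

When $m=o(\ell)$, a simpler test also proves (a): reject when $M^{-1}\sum_{d\in\mathcal G}E_d\ge1/\alpha$. Its level follows from Theorem 2.1 without any asymptotics, and its power follows from (3.2) and (3.6).

#### 3.2.4 Lower bound for a known lag

Let $J_n$ denote the $n$-fold Wiener–Itô integral under $\mathbb P_\lambda$, and write $\lambda$ for the intensity measure of this law. We use two standard facts [13, Chapters 12 and 18]. First, integrals of different orders are orthogonal, and $\mathbb E_\lambda[J_n(u)J_n(v)]$ is $n!$ times the inner product in $L^2(\lambda^{\otimes n})$ of the symmetrisations of $u$ and $v$. Second, for bounded $u$,
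$$\mathsf e(u):=e^{-\int u\,d\lambda}\prod_i(1+u(z_i))=\sum_{n\ge0}\frac{J_n(u^{\otimes n})}{n!}.\tag{3.7}$$
For $u\ge-1$, this is the likelihood ratio of the intensity $(1+u)\lambda$.

Let $g$ be a function on $[0,T]^2$ with $0\le g(x,y)\le f(y-x-d)$ for some $d$. Define $P^g$ by taking a Poisson process of pairs $(x,y)$ with intensity $cg$, and adding independent Poisson single events to bring the rates to $\lambda_X,\lambda_Y$. Thus $P_d=P^g$ for $g(x,y)=f(y-x-d)$. Let $\bar g$ equal $g/\sqrt{\lambda_X\lambda_Y}$ on ordered pairs of type $(X,Y)$, and zero on other pairs. The next lemma is proved in Appendix A.

**Lemma 3.2.** *If $c\le\min(\lambda_X,\lambda_Y)$ and $\rho^2\le\frac12$, then $L^g=dP^g/d\mathbb P_\lambda$ exists, and for two such functions $g,g'$,*
$$\mathbb E_\lambda\big[L^gL^{g'}\big]\le\exp\big(\rho^2\langle g,g'\rangle+\rho^4\|g\|\,\|g'\|\big).$$
*For fixed $T$ and $g$, we have $L^g=1+\rho J_2(\bar g)+O(\rho^2)$ in $L^2(\mathbb P_\lambda)$ as $\rho\to0$.*

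The hardest rates reproduce half of the cross-correlation of the shocks, at the price of an auto-correlation of the same size. We construct them with random signs, as is customary in minimax testing [11].

**Lemma 3.3.** *Suppose that $c\to0$ and $s\to\infty$, and fix $\varepsilon>0$. If $\varphi$ has robust level $e^{-(1/4+\varepsilon)s}$, or if $\mathbb E_\lambda\varphi\le e^{-(1/2+\varepsilon)s}$, then its power at lag zero satisfies $P_0(\varphi)\to0$.*

*Proof.* Put $v=\frac12$ in the first case and $v=0$ in the second. Let $\omega=\frac12((1-v)^2+v^2)$, which is $\frac14$ or $\frac12$ respectively. We use blocks of a fixed length $\Delta$, chosen at the end. After decreasing $\varepsilon$ and lengthening the recording by less than $\Delta$, we may assume that $\varepsilon\le1$ and that $T/\Delta$ is an integer.

*One block.* Take the singular value expansion of $g(x,y)=f(y-x)$ on $[0,\Delta]^2$,
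$$g(x,y)=\sum_j\sigma_j\chi_j(x)\chi'_j(y),\qquad\sigma_j>0,$$
and let $g_n$ be its $n$th partial sum. By Cauchy–Schwarz, $|\chi_j|$ and $|\chi_j'|$ are at most $\|f\|/\sigma_j$. Let $\zeta_0$ be Bernoulli$(v)$ and let $\zeta_1,\zeta_2,\dots$ be uniform signs, all independent. Define
$$\Xi(x,X)=\frac{\zeta_0}{\sqrt{\lambda_X}}\sum_{j\le n}\zeta_j\sqrt{\sigma_j}\,\chi_j(x),\qquad\Xi(y,Y)=\frac{\zeta_0}{\sqrt{\lambda_Y}}\sum_{j\le n}\zeta_j\sqrt{\sigma_j}\,\chi'_j(y).$$
For small $\rho$, the random intensity $(1+\sqrt\rho\,\Xi)\lambda$ is positive and defines a Cox law on the block. Its likelihood ratio $L$ is the average of $\mathsf e(\sqrt\rho\,\Xi)$ over the $\zeta_j$, so $L\ge\frac12$. The odd terms of (3.7) average to zero, and
$$L=1+\tfrac\rho2J_2(\mathbb E\,\Xi\otimes\Xi)+O(\rho^2)\quad\text{in }L^2(\mathbb P_\lambda).$$
By Lemma 3.2, $(L^g-L)/\rho$ converges in $L^2(\mathbb P_\lambda)$ to a variable of squared norm
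$$q_n=\|g-vg_n\|^2+v^2\|g_n\|^2 .$$
As $n\to\infty$, $q_n\to2\omega\|g\|^2\le2\omega\Delta\|f\|^2$. Fix $n$ with $q_n<2(\omega+\varepsilon/4)\Delta\|f\|^2$.

Let $\theta=\varepsilon/4$ and write $t^{1+\theta}=1+(1+\theta)(t-1)+(t-1)^2\psi(t)$. The function $\psi$ is bounded and continuous on $[0,\infty)$, with $\psi(1)=\theta(1+\theta)/2$. Since $L\ge\frac12$, the $L^2$ convergence gives
$$\mathbb E_\lambda\big[L\,(L^g/L)^{1+\theta}\big]=1+\tfrac12\theta(1+\theta)\rho^2(q_n+o(1))\le\exp\big(\theta(\omega+\varepsilon/2)\rho^2\Delta\|f\|^2\big).$$

*Independent blocks.* Let $Q$ be the product of these Cox laws over the $T/\Delta$ blocks, and let $P'$ be the product of the laws $P^g$. The law $Q$ is Cox, and equals $\mathbb P_\lambda$ when $v=0$. In both cases $Q(\varphi)\le e^{-(\omega+\varepsilon)s}$. By Hölder's inequality,
$$P'(\varphi)\le\big(Q(\varphi)\,e^{(\omega+\varepsilon/2)s}\big)^{\theta/(1+\theta)}\le e^{-\varepsilon^2s/10}.$$

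*Pairs that cross a boundary.* Split $f(y-x)=g_{\rm in}+g_{\rm out}$ on $[0,T]^2$, according to whether $x$ and $y$ lie in the same block. Then
$$\|g_{\rm out}\|^2\le T\int\min(1,|u|/\Delta)f(u)^2du .$$
The law $P_0$ is the independent superposition of the models $P^{g_{\rm in}}$ and $P^{g_{\rm out}}$, each built with total rates $\lambda_X/2,\lambda_Y/2$. The law $P'$ is obtained by replacing the second component by $\mathbb P_{\lambda/2}$. Superposing a common independent process cannot increase the second moment of a likelihood ratio. Lemma 3.2, with $2\rho$ in place of $\rho$, therefore gives
$$P'\big((dP_0/dP')^2\big)\le\exp\big(5\rho^2\|g_{\rm out}\|^2\big)\le e^{\varepsilon^2s/20},$$
provided $\Delta$ is large enough in terms of $f$ and $\varepsilon$. By Cauchy–Schwarz, $P_0(\varphi)^2\le e^{-\varepsilon^2s/20}\to0$. ∎

#### 3.2.5 Lower bound for an unknown lag

We first prove the negative half of (c), by a truncated second moment argument. Suppose that $\mathbb E_\lambda\varphi\le\alpha$ and $s/2\sim\tau(\ell+m)$ with $\tau<1$. Choose $\varepsilon>0$ and $\tau'<1$ such that eventually
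$$t:=(\tfrac12+\varepsilon)s\le\tau'(\ell+m).$$

Let $L_d=dP_d/d\mathbb P_\lambda$. The event $\{L_d>e^t\}$ has $\mathbb P_\lambda$-probability at most $e^{-t}$. Translating $Y$ by $-d$ turns it into an event for a recording with lag zero and length $T+|d|=(1+o(1))T$. Lemma 3.3 applies along every sequence of lags, so
$$\sup_{|d|\le D}P_d(L_d>e^t)\to0 .$$

The even function $u\mapsto\langle f,f(\cdot+u)\rangle$ has integral one. It therefore exceeds $1/(\rho^2T)$ on a set of measure at most $\rho^2T$. Choosing lags successively, we find $d_1,\dots,d_q\in[-D,D]$ with
$$q\ge\max\{1,\,2D/(\rho^2T)\},\qquad\rho^2T\langle f,f(\cdot+d_i-d_j)\rangle\le1\quad(i\ne j).$$
In particular $\log q\ge m-o(s)$. Since $\rho^2s\to0$, Lemma 3.2 gives $\mathbb E_\lambda[L_{d_i}L_{d_j}]\le e^2$ for $i\ne j$.

Put $\bar L=q^{-1}\sum_iL_{d_i}\mathbf 1\{L_{d_i}\le e^t\}$. Then $\mathbb E_\lambda\bar L^2\le e^t/q+e^2$, and
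$$\frac1q\sum_iP_{d_i}(\varphi)\le o(1)+\mathbb E_\lambda[\varphi\bar L]\le o(1)+\sqrt{\alpha(e^t/q+e^2)}\to0 .$$
This completes (c).

For (b), pass to subsequences. If $m>\ell$, then $T^*=T^\circ$ and (c) applies. If $m\le\ell$, then $\ell\sim s/(4\tau)$ with $\tau<1$, and Lemma 3.3 applies. This completes the proof of Theorem 3.1. ∎

### 3.3 Rare and precisely timed shocks

In Theorem 3.1, most coincidences occur by chance. We now treat the opposite case, in which most come from shocks. The lag is known and taken to be zero, and all parameters may vary along the sequence.

**Theorem 3.4.** *Let $f$ be supported in $[-w,w]$. Suppose that*
$$\alpha\to0,\qquad\varepsilon:=\frac{c}{\min(\lambda_X,\lambda_Y)}\to0,\qquad\frac{(\lambda_X+\lambda_Y)^2w}{c}\to0,\qquad\frac{cT}{\log_2(1/\alpha)}\to\tau\in(0,\infty).$$
*If $\tau>1$, a test of the form given in Theorem 2.1 has power tending to one under $P_0$. If $\tau<1$, every sequence of tests of robust level $\alpha$ has power tending to zero.*

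*Proof.* Let $\tau>1$, and choose $\eta\in(0,1)$ with $\tau\log_2(1+(1-\eta)^2)>1$. Take $K=(1-\eta)K_0$, with $K_0$ as in (2.2) for $d=0$ and $k(u)=(1-\eta|u|/w)_+$.

Each shock with both events observed contributes a factor of at least $1+(1-\eta)^2$ to $\Pi(-K)$. The hypotheses give $cw\to0$, so the number of such shocks is Poisson with mean $cT-o(1)$. Every other pair contributes at least $\eta$, and contributes exactly one unless its events are within $w/\eta$ of each other. The expected number of these other close pairs is at most $(\lambda_X+\lambda_Y)^2Tw/\eta=o(cT)$. Hence $\Pi(-K)\ge1/\alpha$ with probability tending to one.

For the lower bound, let $\nu=f(y-x)\,dx\,dy$ on $[0,T]^2$. Its marginals $\nu_X,\nu_Y$ are at most Lebesgue measure, and its mass is $|\nu|\le T$. We build a Cox process as follows. Take a Poisson process of *bursts* $(x,y)$ with intensity $\frac c2\varepsilon^{-2}e^{2\varepsilon}\nu$. Each burst adds an atom of mass $\varepsilon$ to $\Lambda_X$ at $x$ and to $\Lambda_Y$ at $y$. Add to $\Lambda_X$ the deterministic measure
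$$\lambda_X\,dx-\Big(c+\frac{c}{2\varepsilon}\Big)\nu_X,$$
which is non-negative for $\varepsilon\le\frac12$, and do likewise for $Y$.

Classify the bursts by the numbers of events they emit. By the marking theorem, the classes are independent Poisson processes.

- Bursts emitting exactly one event in each stream have intensity $c\nu/2$.
- Bursts emitting just one event, together with the deterministic part, give single events of intensities $\lambda_X\,dx-c\nu_X$ and $\lambda_Y\,dy-c\nu_Y$. These are the same as under $P_0$.
- Bursts emitting at least two events in some stream have total intensity $\frac c2|\nu|\,\varepsilon^{-2}(e^{2\varepsilon}-(1+\varepsilon)^2)\le\frac c2|\nu|(1+2\varepsilon)$.

A Poisson process of intensity $c\nu/2$ has density $2^{-n}e^{c|\nu|/2}$ with respect to one of intensity $c\nu$, where $n$ is the number of points. Restricting to the event that the third class is empty, we obtain
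$$\alpha\ge e^{-\varepsilon cT}P_0(\varphi\,2^{-n}),$$
where $n$ is now the latent number of shocks with both events observed. For $\tau<\tau'<1$, it follows that
$$P_0(\varphi)\le P_0\big(n>\tau'\log_2(1/\alpha)\big)+\alpha^{1-\tau'}e^{\varepsilon cT}\to0 .\qquad∎$$

## 4 Discussion

Shared events can be distinguished from co-varying Poisson rates in a single recording, with no restriction on those rates under the null hypothesis. Theorem 2.1 provides the calibration at every recording length. For weak coupling, the protection costs at most a factor of two in length, and the cost vanishes to first order when the range of lags is large. For rare and precisely timed shocks, each shared event supplies asymptotically one bit of evidence, however small the jitter.

The products of Theorem 2.1 are e-values [20]. They may be averaged with fixed weights over lags, widths and strengths. They may also be passed to the procedure of Wang and Ramdas [21], which controls the false discovery rate over the edges of a network under arbitrary dependence. A poor choice of kernel affects only the power.

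The null hypothesis is that the streams are independent and Poisson given their rates. This covers auto-correlation caused by rate fluctuations, and it permits rounding of event times if multiplicities are kept. It does not cover refractoriness or the clipping of counts to zero and one, either of which can cause rejection. Some such restriction is unavoidable, because any two deterministic binary sequences are independent Bernoulli sequences with time-varying probabilities; see also [3].

The optimality statements are asymptotic, and the tests attaining the constants are tuned to the jitter, the rate bounds and the shock rate. Condition 3 of Section 3.2.1 involves polynomially many tuples but is not meant for practical use. It can be omitted when $m=o(\ell)$. We have not determined the sharp threshold between the regimes of Theorems 3.1 and 3.4, where chance and genuine coincidences are comparable in number, nor do we treat the time-shift calibrations of [15], which rest on different assumptions. Theorem 2.1 remains valid in that intermediate regime.

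## Appendix A: Likelihood ratios of common shock models

We prove Lemma 3.2. The calculation is a Poisson counterpart of the cycle expansion for broken samples [5, 12].

Let $\Gamma,\Gamma'$ be the integral operators with kernels $g,g'$. Their row and column integrals are at most one, so their operator norms are at most one by Schur's test. Consider the series
$$L^g=\sum_{n\ge0}\frac{\rho^n}{n!}J_{2n}(\bar g^{\otimes n}).\tag{A.1}$$
In the isometry for $J_{2n}$, only permutations that preserve the types $X$ and $Y$ contribute. The sum of the termwise inner products of the series for $g$ and $g'$ is therefore
$$\sum_{n\ge0}\frac{\rho^{2n}}{n!}\sum_{\pi\in\mathfrak S_n}\int\prod_{i\le n}g(x_i,y_i)\,g'(x_i,y_{\pi(i)})\,dx\,dy=\exp\Big(\sum_{j\ge1}\frac{\rho^{2j}}{j}\operatorname{tr}\big((\Gamma\Gamma'^*)^j\big)\Big).\tag{A.2}$$
Here a cycle of length $j$ contributes $\operatorname{tr}((\Gamma\Gamma'^*)^j)$, and the equality is the exponential formula for permutations. All terms are non-negative.

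The first trace is $\langle g,g'\rangle$, and every trace is at most $\|g\|\,\|g'\|$. Also $\sum_{j\ge2}\rho^{2j}/j\le\rho^4$ when $\rho^2\le\frac12$. Thus (A.2) satisfies the bound stated in the lemma. Taking $g'=g$ shows that (A.1) converges in $L^2(\mathbb P_\lambda)$. It also shows that, for fixed $T$ and $g$, the terms with $n\ge2$ have total norm $O(\rho^2)$.

It remains to identify (A.1) as the density of $P^g$. By (3.7) and the isometry, for bounded $u$,
$$\mathbb E_\lambda\big[L^g\,\mathsf e(u)\big]=\exp\Big(c\iint g(x,y)\,u(x,X)\,u(y,Y)\,dx\,dy\Big).$$
The generating functionals of the Poisson pairs and single events give the same value for $P^g(\mathsf e(u))$. The functions $\prod_i(1+u(z_i))$ with $-1\le u\le0$ are bounded, are closed under multiplication, include the constant one and generate the $\sigma$-field. They therefore determine finite signed measures, and $dP^g=L^g\,d\mathbb P_\lambda$. ∎
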